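# Gap function descent iterates need not converge for affine monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap function descent method of Panicucci, Pappalardo and Passacantando, for monotone Lipschitz variational inequalities on compact convex sets, generates iterates whose cluster points are solutions. We ask whether the iterates converge, taking the Euclidean metric throughout. They converge linearly if the regularization parameter stops changing, and they converge for affine maps on a ball. In general they do not converge, even for affine maps. For any nonempty compact convex set $K\subset\mathbb R^m$, we construct an affine problem in $\mathbb R^{m+3}$ whose solution set is a copy of $K$ and on which *every* solution is a cluster point. This holds for all line search parameters, all regularization sequences, and all starting points in an open dense subset of the feasible set. It also holds for the Frank–Wolfe method, with any step sizes that drive the iterates towards the solution set. Finally, we give a skew-symmetric linear map on a sufficiently long three-dimensional box for which, with geometrically decreasing regularization, the sequence of all inner iterates fails to converge from every starting point that is not a solution.

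**Keywords.** Variational inequality, monotone map, gap function, descent method, convergence of iterates.

**AMS Subject classification.** 90C33, 65K15, 47H05.

## 1 Introduction

Given a closed convex set $X\subset\mathbb R^n$ and a map $F:X\to\mathbb R^n$, the variational inequality (VI) asks for $x^*\in X$ with

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall\,x\in X. \tag{1}$$

We denote its solution set by $S$, and refer to [3] for the general theory.

Fukushima [4] solved strongly monotone problems by descending on a regularized gap function. Zhu and Marcotte [11] treated monotone problems by letting the regularization parameter tend to zero. Panicucci, Pappalardo and Passacantando [8] extended this approach to locally Lipschitz maps, and proved that all cluster points of their method solve (1). When $S$ is not a singleton, this leaves open whether the method selects a solution.

There are reasons to expect that it does. Each step moves towards a projection of $x-F(x)/\alpha$. Both the projected gradient method with Armijo search for convex minimization [6] and the extragradient method [7] have convergent iterates. The runs tabulated in [8] also settle at a single point.

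We show that convergence fails for affine maps, in two different ways.

- In Section 4 the iterates return arbitrarily close to every point of $S$, and $S$ can be any prescribed compact convex set. One instance works for all parameters of the method. The conclusion also holds for the outer iterates alone if consecutive regularization parameters have ratios bounded away from zero. For any other regularization sequence, it holds on an instance adapted to that sequence.
- In Section 5 the data are linear and polyhedral. The oscillation is produced by the geometrically decreasing parameters that are recommended in [8].

The closest earlier result that we know is due to Bolte, Combettes and Pauwels [1]. Using the interpolation technique of [2], they built smooth convex functions for which the Frank–Wolfe iterates do not converge. Their examples are gradient maps, designed for particular step size rules and starting points. Ours are not gradients, but they are affine, they withstand the proximal regularization, and they need no tuning of the steps or of the starting point. Tao [10] has given counterexamples to whole-sequence convergence for a splitting method with vanishing smoothing. Hough [5] proved that Frank–Wolfe iterates approach the solution set of a smooth monotone VI; Section 4 shows that they need not converge to a point. Section 5 uses the classical idea of averaging over a fast periodic motion [9], and we prove the estimates that we need.

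We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for the projection onto $X$, and $\Delta$ for the diameter of $X$. The method of [8] allows the metric of any positive definite matrix $G$. We take $G=I$; the change of variables $x\mapsto G^{1/2}x$ transfers the results to other metrics. Our standing assumptions are the following.

**(A1)** *The set $X$ is nonempty, compact and convex.*

**(A2)** *The map $F$ is monotone on $X$, and Lipschitz on $X$ with constant $L>0$.*

## 2 Gap functions

For $\alpha\ge0$ and $x\in X$, let

$$\varphi_\alpha(x)=\max_{y\in X}\Big[\langle F(x),x-y\rangle-\frac\alpha2\|x-y\|^2\Big]. \tag{2}$$

This function is continuous and nonnegative, and it vanishes exactly on $S$. For $\alpha>0$ the maximizer is $y_\alpha(x)=\Pi_X(x-F(x)/\alpha)$. For $\alpha=0$ we let $y_0(x)$ be any maximizer.

When $x$ and $\alpha$ are clear, we write

$$y=y_\alpha(x),\qquad d=y-x,\qquad \nu=-F(x)-\alpha d .$$

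The optimality condition for (2) is

$$\langle\nu,y'-y\rangle\le0\qquad\forall\,y'\in X. \tag{3}$$

Consequently

$$\varphi_\alpha(x)=\frac\alpha2\|d\|^2+\langle\nu,d\rangle,\qquad\langle\nu,d\rangle\ge0. \tag{4}$$

**Lemma 2.1.** *Assume (A1)–(A2). For $\alpha>0$ and $t\in[0,1]$,*

$$\varphi_\alpha(x+td)\le\varphi_\alpha(x)-t\langle\nu,d\rangle+\frac{L^2t^2}{\alpha^2}\,\varphi_\alpha(x).$$

**Proof.** Let $u=F(x+td)-F(x)$, so that $t\langle u,d\rangle\ge0$ and $\|u\|\le Lt\|d\|$. For $y'\in X$, put $f=y'-x-td$. By (3), $\langle\nu,f\rangle\le(1-t)\langle\nu,d\rangle$. The expression maximized in $\varphi_\alpha(x+td)$ is therefore

$$\langle\nu+\alpha d-u,f\rangle-\frac\alpha2\|f\|^2\le(1-t)\langle\nu,d\rangle+\frac{\|\alpha d-u\|^2}{2\alpha}\le\varphi_\alpha(x)-t\langle\nu,d\rangle+\frac{\|u\|^2}{2\alpha}.$$

The claim follows from $\|d\|^2\le2\varphi_\alpha(x)/\alpha$. □

For skew-symmetric maps, the maximizer hardly moves along a short descent step, however small $\alpha$ is.

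**Lemma 2.2.** *Let $F(x)=Ax$ with $A^T=-A$, let $\alpha>0$ and $t\in[0,1]$, and suppose that $\varphi_\alpha(x+td)\le\varphi_\alpha(x)$. Then, for $x_s=x+sd$ with $0\le s\le t$,*

$$(1-t)\varphi_\alpha(x)+\frac\alpha2\|y_\alpha(x_s)-y\|^2\le\varphi_\alpha(x_s)\le(1+t)\varphi_\alpha(x).$$

**Proof.** Since $\langle Ad,d\rangle=0$, the expression maximized in $\varphi_\alpha(x_s)$ takes at $y$ the value

$$-(1-s)\langle F(x),d\rangle-\frac\alpha2(1-s)^2\|d\|^2\ge(1-s)\varphi_\alpha(x).$$

Its strong concavity gives the first inequality.

The function $\varphi_\alpha+\frac\alpha2\|\cdot\|^2$ is a maximum of affine functions. Hence $s\mapsto\varphi_\alpha(x_s)+\frac\alpha2s^2\|d\|^2$ is convex. On $[0,t]$ it is thus at most $\varphi_\alpha(x)+\frac\alpha2t^2\|d\|^2$, which by (4) is at most $(1+t)\varphi_\alpha(x)$. □

## 3 Descent method

The method of [8] takes a step only when

$$\frac\alpha2\|d\|^2<(1-\eta)\varphi_\alpha(x),\qquad\text{equivalently}\qquad\langle\nu,d\rangle>\eta\,\varphi_\alpha(x). \tag{5}$$

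We restate it with one counter running over all inner steps.

**Algorithm**

0. Fix $\gamma\in(0,1)$, $0<\beta<\eta<1$, a sequence $\{\alpha_k\}$ strictly decreasing to $0$, and $x^0\in X$. Set $z^0=x^0$ and $i=k=0$.
1. If $\varphi_{\alpha_k}(x^k)=0$, stop. Otherwise increase $k$ by one.
2. (Stage $k$) While (5) holds for $x=z^i$ and $\alpha=\alpha_k$, set $d^i=y_{\alpha_k}(z^i)-z^i$, take the largest $t_i\in\{1,\gamma,\gamma^2,\dots\}$ such that
$$\varphi_{\alpha_k}(z^i+t_id^i)\le(1-\beta t_i)\,\varphi_{\alpha_k}(z^i),$$
set $z^{i+1}=z^i+t_id^i$, and increase $i$ by one.
3. Set $x^k=z^i$ and go to step 1.

We call $z^i$ the *iterates* and $x^k$ the *outer iterates*. The three cases below are those of [8, Theorem 3.1]. We add a bound for the inner iterates in the second case and linear convergence in the third.

**Theorem 3.1.** *Assume (A1)–(A2), and let $C=\Delta^2/(1-\eta)$. Every line search is finite, and one of the following cases occurs.*

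1. *The algorithm stops at a solution.*
2. *There are infinitely many stages. Then $\varphi_{\alpha_k}(x^k)\le C\alpha_k/2$ for $k\ge1$, and every point $z$ visited in stage $k\ge2$ satisfies $\varphi_{\alpha_k}(z)\le C\alpha_{k-1}$. The distance from these points to $S$ tends to zero.*
3. *Some stage is infinite. Then $\{z^i\}$ converges R-linearly to a solution.*

**Proof.** By Lemma 2.1 and (5), every $t\le\min\{1,(\eta-\beta)\alpha_k^2/L^2\}$ is acceptable in stage $k$. So the line search is finite, and the steps of each stage are bounded away from zero.

*Case 1* is immediate.

*Case 2.* The test (5) fails at $x^k$, which gives the first bound. For $z$ in stage $k\ge2$,

$$\varphi_{\alpha_k}(z)\le\varphi_{\alpha_k}(x^{k-1})\le\varphi_{\alpha_{k-1}}(x^{k-1})+\tfrac12\alpha_{k-1}\Delta^2\le C\alpha_{k-1}.$$

Hence $\varphi_0(z)\le C\alpha_{k-1}+\alpha_k\Delta^2/2\to0$. Compactness gives the last assertion.

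*Case 3.* The values $\varphi_{\alpha_k}(z^i)$ decrease geometrically. By (4), $\|d^i\|$ is bounded by a geometric sequence. Thus $\{z^i\}$ converges R-linearly to a zero of $\varphi_{\alpha_k}$. □

Only Case 2 can produce several cluster points. For affine maps on a ball it does not.

**Proposition 3.2.** *If $X$ is a Euclidean ball and $F(x)=Ax+b$ is monotone, then the iterates either terminate at a solution or converge to one.*

**Proof.** We may assume that the ball is centered at the origin, that there are infinitely many iterates, and that $S$ is not a singleton. The convex set $S$ then contains an interior point $x^*$ of $X$. The map $F$ vanishes at interior solutions, hence on all of $S$ by continuity. So $S\subset x^*+\ker A$.

Let $Q$ be the orthogonal projector onto $\ker A$. Monotonicity gives $\ker A=\ker A^T$, so $QF\equiv0$. Projection onto the ball multiplies a vector by a number in $(0,1]$. Therefore $Qz^{i+1}$ is a multiple of $Qz^i$ by a number in $(0,1]$, and $\{Qz^i\}$ converges. Finally, $(I-Q)z^i\to(I-Q)x^*$ by Theorem 3.1. □

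## 4 Iterates that fill the solution set

The construction uses three blocks of variables. A planar rotation forces the method to approach $S$ slowly. A height variable makes the point $y$ visit lower and lower parts of the boundary of $X$. Each of these parts pulls the third block towards a different point of $K$.

**Example 4.1.** Let $K\subset\mathbb R^m$ be nonempty, compact and convex, and let $D=\max\{1,\operatorname{diam}K\}$. Choose $p_1,p_2,\ldots\in K$ so that every point of $K$ is a cluster point of $\{p_j\}$. Put

$$\mu_j=2^{1-j}/D^2,\qquad T_j=j/\mu_j,\qquad\delta_1=1.$$

Given $\delta_j$, choose any $U_j\ge2T_j$ (for instance $U_j=2T_j$), and set

$$\underline r_j=\frac{\delta_j}{16}\,e^{-2U_j},\qquad\delta_{j+1}=\frac{\underline r_j^{\,3}}{j\,U_j}. \tag{6}$$

The sequence $\{\delta_j\}$ decreases to zero. On $[0,1]\times K$ define

$$\rho(h,p)=1+\inf_{j\ge1}\Big\{\frac h{\delta_j}+2^{-j}\Big(2-\frac{\|p-p_j\|^2}{D^2}\Big)\Big\}.$$

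This function is concave and upper semicontinuous, with $1\le\rho\le3$ and $\rho(0,p)=1$. Let $J$ be the rotation of $\mathbb R^2$ by a right angle, and set

$$X=\{(\xi,h,p)\in\mathbb R^2\times[0,1]\times K:\ \|\xi\|\le\rho(h,p)\},\qquad F(\xi,h,p)=(J\xi,\,1,\,0).$$

Assumptions (A1)–(A2) hold, and $F$ is affine. Testing with points $(\zeta,0,p)$, $\|\zeta\|\le1$, gives $\varphi_0(\xi,h,p)\ge\|\xi\|+h$. It follows that

$$S=\{0\}\times\{0\}\times K .$$

We first describe one step. Let $x=(\xi,h,p)\in X$ with $r=\|\xi\|>0$, let $\alpha\ge0$, and write $y=(\zeta,g,\pi)$. Then

$$\nu=(w-\alpha\zeta,\,-\sigma,\,-\alpha(\pi-p)),\qquad w=\alpha\xi-J\xi,\qquad\sigma=1+\alpha(g-h),$$

and $\|w\|=r\sqrt{1+\alpha^2}$. By (3), the vector $w-\alpha\zeta$ is normal at $\zeta$ to the disc of radius $\rho(g,\pi)$. Hence there are $s\in(0,3]$ and $\kappa\ge0$ such that

$$\zeta=s\,\frac w{\|w\|},\qquad\|w\|=\alpha s+\kappa,\qquad s=\rho(g,\pi)\ge1\ \text{ if }\kappa>0. \tag{7}$$

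Put $\tau=\kappa/\|w\|\in[0,1]$. For $t\in[0,1]$, write $x+td=(\xi^+,h^+,p^+)$ and $r^+=\|\xi^+\|$. Since $\zeta=(1-\tau)\xi-sJ\xi/\|w\|$, we have

$$(r^+)^2=(1-t\tau)^2r^2+\frac{t^2s^2}{1+\alpha^2}. \tag{8}$$

In particular $r^+>0$.

**Lemma 4.1.** *Suppose that $\alpha\le1/2$ and $0<r\le1/2$. Then:*

*(a) $r^+\ge(1-t\tau)r$, $\ t\tau\le2r^+$, $\ \kappa\le\tau$, and $g\le4\kappa$;*

*(b) $\varphi_\alpha(x)\ge\frac34r^2$, and if $\langle\nu,d\rangle\ge\eta\varphi_\alpha(x)$ with $\eta>0$, then $\eta r^2\le6\kappa+2h$;*

*(c) if $r\le\delta_j/8$, then*

$$\|p^+-p_j\|^2\le(1-\mu_jt\tau)\,\|p-p_j\|^2+9D^2\,t\,\delta_{j+1}/r .$$

**Proof.** We have $\frac12\le\sigma\le\frac32$ and $r\le\|w\|\le2r\le1$. Applying (3) to the point $(\rho(g',\pi')w/\|w\|,g',\pi')$ gives

$$\kappa\,[\rho(g',\pi')-\rho(g,\pi)]\le\sigma(g'-g)+\alpha\langle\pi-p,\pi'-\pi\rangle \tag{9}$$

for all $(g',\pi')\in[0,1]\times K$.

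(a) The first three bounds follow from (7), (8) and $\|w\|\le1$. Taking $(g',\pi')=(0,\pi)$ in (9) gives $\sigma g\le2\kappa$, and hence the fourth.

(b) The point $(\xi-J\xi,h,p)$ belongs to $X$. Using it in (2) gives $\varphi_\alpha(x)\ge(1-\alpha/2)r^2\ge\frac34r^2$. The second assertion follows from

$$\langle\nu,d\rangle\le\kappa\|\zeta-\xi\|+\sigma h\le4\kappa+\tfrac32h .$$

(c) Take $g'=2^{1-j}\delta_{j+1}$ and $\pi'=p_j$. Every term in the infimum defining $\rho(g',p_j)$ is at least $2^{1-j}$. For indices greater than $j$ this follows from the first summand, and for the others from the second. Thus $\rho(g',p_j)\ge1+2^{1-j}$.

Let $V=\|p-p_j\|^2$ and $V'=\|\pi-p_j\|^2$. The term of index $j$ gives

$$\rho(g,\pi)\le1+g/\delta_j+2^{1-j}-\mu_jV'/2 .$$

Moreover, $\kappa/\delta_j\le\frac14<\sigma$ and $2\langle\pi-p,p_j-\pi\rangle\le V-V'$. So (9) yields

$$(\alpha+\mu_j\kappa)V'\le\alpha V+3g'=\alpha V+3\mu_jD^2\delta_{j+1}.$$

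By (7) and $\mu_j\le1$,

$$\alpha+\mu_j\kappa\ge\frac{\mu_jr}{3},\qquad\frac{\mu_j\kappa}{\alpha+\mu_j\kappa}\ge\frac{\mu_j\kappa}{\alpha+\kappa}\ge\mu_j\tau .$$

Therefore $V'\le(1-\mu_j\tau)V+9D^2\delta_{j+1}/r$. Convexity gives $\|p^+-p_j\|^2\le(1-t)V+tV'$, and (c) follows. □

The next result places no restriction on how the step sizes are chosen.

**Theorem 4.2.** *In Example 4.1, consider a sequence $z^i=(\xi^i,h^i,p^i)\in X$ with*

$$z^{i+1}=z^i+t_i\,\big(y_{\alpha(i)}(z^i)-z^i\big),\qquad t_i\in[0,1],\qquad0\le\alpha(i)\to0 .$$

*Suppose that, for some fixed $\eta\in(0,1)$, every step satisfies $\langle\nu,d\rangle\ge\eta\,\varphi_{\alpha(i)}(z^i)$. If $\xi^0\ne0$ and $\operatorname{dist}(z^i,S)\to0$, then the set of cluster points of $\{z^i\}$ is the whole of $S$.*

**Proof.** We attach the index $i$ to the quantities of step $i$. By (8), $r_i>0$ for all $i$, and by assumption $r_i\to0$.

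For large $j$, let $i_0-1$ be the last index with $r_i>\delta_j/8$. Then $i_0\to\infty$ as $j\to\infty$, so Lemma 4.1 applies from step $i_0-1$ onwards. For these steps $t_i\tau_i\le2r_{i+1}\le1/4$. Define

$$\Theta_i=\sum_{l=i_0}^{i-1}t_l\tau_l\qquad(i\ge i_0).$$

We have $r_{i_0}\ge\frac34\cdot\frac{\delta_j}8$, and $1-u\ge e^{-2u}$ for $0\le u\le1/4$. Hence

$$r_i\ge\frac{\delta_j}{16}\,e^{-2\Theta_i}. \tag{10}$$

Thus $\Theta_i\to\infty$, with increments at most $1/4$. Since $U_j-T_j\ge1$, some index $i$ satisfies $T_j\le\Theta_i\le U_j$.

Fix any such $i$. In what follows, all sums run over $i_0\le l<i$. By (6) and (10), $r_l\ge\underline r_j$ in this range. Summing $h^{l+1}=h^l-t_lh^l+t_lg_l$ and using Lemma 4.1(a), we get

$$\sum t_lh^l\le1+4\sum t_l\kappa_l,\qquad\sum t_l\kappa_l\le\Theta_i .$$

Lemma 4.1(b) now gives

$$\eta\,\underline r_j^{\,2}\sum t_l\le2+14\,\Theta_i\le16\,U_j .$$

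Iterating Lemma 4.1(c) and using (6), we obtain

$$\|p^i-p_j\|^2\le D^2e^{-\mu_j\Theta_i}+\frac{9D^2\delta_{j+1}}{\underline r_j}\sum t_l\le D^2\Big(e^{-j}+\frac{144}{\eta\,j}\Big). \tag{11}$$

The right-hand side tends to zero as $j\to\infty$, and $i\ge i_0\to\infty$. So every cluster point of $\{p_j\}$, that is, every point of $K$, is a cluster point of $\{p^i\}$. Since $\xi^i\to0$ and $h^i\to0$, the theorem follows. □

**Theorem 4.3.** *Apply the algorithm to Example 4.1, with any admissible $\gamma,\beta,\eta,\{\alpha_k\}$ and any starting point with $\xi^0\ne0$.*

*(a) There are infinitely many stages, and the set of cluster points of $\{z^i\}$ is $S$.*

*(b) If $\inf_k\alpha_k/\alpha_{k-1}>0$, then the set of cluster points of $\{x^k\}$ is also $S$.*

*(c) For an arbitrary given sequence $\{\alpha_k\}$, the numbers $U_j$ can be chosen so that the set of cluster points of $\{x^k\}$ is $S$, for all $\gamma,\beta,\eta$ and all such starting points.*

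**Proof.** (a) By (8), no iterate is a solution, so Case 1 of Theorem 3.1 does not occur. In Case 3 we would have $r_i\to0$ with $\alpha$ fixed. Then eventually $\|w_i\|<\alpha$, so $\kappa_i=0$ by (7), and $r_{i+1}\ge r_i$ by (8). This is a contradiction.

Hence Case 2 occurs. The iterates approach $S$ without reaching it, so there are infinitely many steps. Theorem 4.2 applies.

(b) We keep the notation of the previous proof, with $j$ large. Let $i$ be the first index with $\Theta_i\ge T_j$. Let $k$ be the stage containing step $i$, and write $x^k=z^{i'}$. Then $k\to\infty$ as $j\to\infty$.

If a step $l\in[i,i')$ has $\tau_l>0$, then $\|d^l\|\ge s_l-r_l\ge1/2$. By (4), the line search rule and Theorem 3.1,

$$\frac{\alpha_k}8\le\varphi_{\alpha_k}(z^l)\le C\alpha_{k-1}\exp\Big(-\beta\sum_{i\le l'<l}t_{l'}\Big).$$

Applying this to the last such step, if there is one, gives

$$T_j\le\Theta_{i'}\le T_j+2+\frac1\beta\log\frac{8C\alpha_{k-1}}{\alpha_k}. \tag{12}$$

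Under the hypothesis of (b), the right-hand side is at most $2T_j\le U_j$ for large $j$. Thus (11) holds for the outer iterate $z^{i'}$, and the conclusion follows as before.

(c) Given $\delta_j$, let $\lambda_j=\delta_je^{-2T_j-1}/16$, let $k_j$ be the first index with $\alpha_{k_j}<\lambda_j^3$, and choose

$$U_j=2T_j+j\log(1/\alpha_{k_j}).$$

With $i$ and $k$ as in (b), inequality (10) gives $r_i\ge\lambda_j$. By Lemma 4.1(b) and Theorem 3.1, $\frac34\lambda_j^2\le C\alpha_{k-1}$. For large $j$ this implies $\lambda_j^3\le\alpha_{k-1}\le1$, and so $k\le k_j$. The right-hand side of (12) is then at most $U_j$ for large $j$, and (11) applies again. □

**Remark 4.4.** For $\alpha(i)\equiv0$, the iteration of Theorem 4.2 is the Frank–Wolfe method, and the condition involving $\eta$ holds automatically by (4). Suppose that $\xi^0\neq0$ and that $K$ has more than one point. Then no choice of step sizes in $[0,1]$, and no choice of linear minimizers, makes that method converge to a solution of Example 4.1.

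By [5], the Frank–Wolfe iterates approach $S$ whenever $F$ is monotone and $C^1$ on a compact convex set, $t_i\in(0,1]$, $t_i\to0$ and $\sum t_i=\infty$. For all these step sizes, including $t_i=1/(i+1)$, every solution of Example 4.1 is therefore a cluster point.

## 5 Oscillation on a box

The set of Example 4.1 is defined by infinitely many constraints. We now show that convergence also fails for polyhedral data. The map below has the form $(A+D)x+H(x)$ used in the experiments of [8], with $D=0$ and $H=0$, although the box is different.

**Example 5.1.** Let

$$X=[-1,1]\times[-2,3]\times[-c,c],\qquad F(x)=(x_3,\ x_3,\ -x_1-x_2).$$

The map is linear and skew-symmetric, and the origin is interior to $X$. So $S$ consists of the zeros of $F$ in $X$:

$$S=\{(p,-p,0):\ |p|\le1\}.$$

**Theorem 5.1.** *In Example 5.1, suppose that $c\ge6/\sqrt\eta$ and $\limsup_k\alpha_k/\alpha_{k-1}<1$. Then, for all admissible $\gamma,\beta$ and every $x^0\in X\setminus S$, the algorithm performs infinitely many stages and $\{z^i\}$ does not converge.*

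For example, $c=20$ works for all $\eta\ge0.1$, with $\alpha_k=2^{-k}$ or $\alpha_k=10^{-k}$.

The idea is that the iterates circle rapidly around $S$, and each turn displaces them slightly along $S$. The displacement depends on $\varphi_\alpha/\alpha$, which runs through an interval during a stage. At no point of $S$ does the displacement vanish on the whole interval.

**Proof.** No iterate is a solution. Indeed, if $x\notin S$ and $x+td\in S$, then

$$0=\langle F(x+td),d\rangle=\langle F(x),d\rangle<0.$$

By Theorem 3.1 there are infinitely many steps. It suffices to exclude convergence, since this also excludes Case 3.

Suppose that $z^i\to\bar x$. Then $\bar x=(p,-p,0)\in S$. For the parameter $\alpha$ in force, put

$$v=-x_3/\alpha,\qquad w=(x_1+x_2)/\alpha,\qquad E=\varphi_\alpha(x)/\alpha .$$

The components $d_1,d_2,d_3$ are obtained by truncating $v,v,w$ so that $x+d\in X$. Also,

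$$E=(vd_1-d_1^2/2)+(vd_2-d_2^2/2)+(wd_3-d_3^2/2),$$

and each of the three terms is nonnegative. Near $\bar x$, the coordinates $x_2$ and $x_3$ are at distance at least $1/2$ from their bounds. This has three consequences near $\bar x$:

- bounds on $E$ give bounds on $(v,w)$;
- if $E<1/8$, then $|v|,|w|<1/2$, and so $d_2=v$ and $d_3=w$;
- if $\|d\|<1/2$, then $d_2=v$ and $d_3=w$, and so $E\le\|d\|^2$.

*Step 1. Infinitely many steps start with $E\ge1/8$.*

Suppose not. At all late steps $d_2=v$, $d_3=w$ and $|v|<1/2$. Since (5) requires $\nu\ne0$, we must have $d_1\neq v$. So either $x_1>1/2$ and $v>0$, or $x_1<-1/2$ and $v<0$. As $x_1$ converges, the same alternative holds at all late steps.

In the first alternative, $x_3<0$ and $d_1+d_2>0$. Hence $x_1+x_2$ increases strictly to its limit $0$, and so it is negative. Then $d_3=w<0$, and the negative coordinate $x_3$ decreases. This contradicts $x_3\to0$. The second alternative is the same with all signs reversed.

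In Case 3 of Theorem 3.1 we have $E\to0$. So we are in Case 2.

*Step 2. Infinitely many stages cross a fixed interval of values of $E$.*

Choose $q<1$ with $\alpha_k\le q\alpha_{k-1}$ for large $k$. Let $E_k^{\rm in}$ and $E_k^{\rm out}$ be the values of $E$ at the beginning and at the end of stage $k$. Since $\varphi_\alpha$ is nonincreasing in $\alpha$, Theorem 3.1 gives, for large $k$,

$$E_k^{\rm out}\le C/2,\qquad E_{k+1}^{\rm in}\ge E_k^{\rm out}/q .$$

By Step 1, $E_k^{\rm in}\ge1/8$ infinitely often. Infinitely many of these stages must satisfy $E_k^{\rm out}\le\sqrt q\,E_k^{\rm in}$. Otherwise, from some such stage onwards, $E_k^{\rm in}$ would grow by at least the factor $q^{-1/2}$ at each stage, and $E_k^{\rm out}$ would be unbounded.

For these stages, the number $E_k^*=\min\{E_k^{\rm in},C/(2\sqrt q)\}$ lies in a fixed compact subset of $(0,\infty)$ and satisfies $E_k^{\rm out}\le\sqrt q\,E_k^*$. Passing to a subsequence of stages, we find constants with

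$$E_k^{\rm out}<E'<E''<E_k^{\rm in},\qquad E'>0 . \tag{13}$$

We are free to replace $[E',E'']$ by a smaller interval.

*Step 3. The limiting motion.*

The distances from $\bar x_1$ and $\bar x_2$ to their lower and upper bounds are

$$a_1=1+p,\qquad b_1=1-p,\qquad a_2=2-p,\qquad b_2=3+p .$$

Thus $a_1+a_2=3$ and $b_1+b_2=4$. Set $a_3=b_3=c$ and

$$H_j(u)=\max_{-a_j\le s\le b_j}\big(us-s^2/2\big),\qquad H(v,w)=H_1(v)+H_2(v)+H_3(w).$$

The function $H$ is convex and coercive. Its gradient is Lipschitz and vanishes only at the origin. Hence each curve $\{H=e\}$ with $e>0$ is a periodic orbit of

$$\dot v=-H_3'(w),\qquad\dot w=H_1'(v)+H_2'(v). \tag{14}$$

The periods are bounded when $e$ ranges over a compact subset of $(0,\infty)$.

We compute the integral $I(e)$ of $H_1'(v)$ over one period, assuming that $e-c^2/2>16$. Let $v_-<0<v_+$ be the solutions of

$$H_1(v)+H_2(v)=e-c^2/2 .$$

Since $H_1+H_2\le v^2$, we have $|v_\pm|>4$. Both $H_1$ and $H_2$ are therefore affine on $[v_+,\infty)$ and on $(-\infty,v_-]$. The orbit consists of four arcs.

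- On each of the two arcs with $|w|\ge c$, the variable $v$ crosses $[v_-,v_+]$ at speed $c$. Each arc contributes $(H_1(v_+)-H_1(v_-))/c$.
- On the arc with $|w|\le c$ and $v>0$, we have $\dot w=4$ and $H_1'=b_1$. It contributes $2cb_1/4$.
- On the arc with $|w|\le c$ and $v<0$, we have $\dot w=-3$ and $H_1'=-a_1$. It contributes $-2ca_1/3$.

Solving for $v_\pm$ gives

$$H_1(v_+)=\frac{b_1}4\Big(e-\frac{c^2}2\Big)+\frac{b_1b_2(b_2-b_1)}8,\qquad H_1(v_-)=\frac{a_1}3\Big(e-\frac{c^2}2\Big)+\frac{a_1a_2(a_2-a_1)}6 .$$

Adding the four contributions, we obtain

$$\frac c2\,I(e)=-\frac{1+7p}{12}\Big(e+\frac{c^2}2\Big)+\frac{b_1b_2(b_2-b_1)}8-\frac{a_1a_2(a_2-a_1)}6 . \tag{15}$$

The right-hand side is affine in $e$. Its slope vanishes only for $p=-1/7$, and in that case its value is $15/49$. So it has at most one zero.

We shrink $[E',E'']$ so that the affine function $I$ given by (15) has constant sign and satisfies $|I|\ge\iota>0$ on a neighborhood of this interval.

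*Step 4. The iterates follow (14).*

Consider the stages in (13), and write $\alpha=\alpha_k$. All terms $o(1)$ below are uniform as $k\to\infty$ along these stages.

A step that starts with $E\ge E'$ has $\|d^i\|\ge\min\{1/2,\sqrt{E'}\}$. Since $t_i\|d^i\|\to0$, it has $t_i=o(1)$. By Lemma 2.2, a step multiplies $E$ by at least $1-t_i$. Hence the consecutive steps that start with $E\in[E',E'']$ satisfy

$$\sum t_i\ge T:=\tfrac12\log(E''/E')$$

for large $k$.

Join these iterates by segments, traversing step $i$ with velocity $\alpha d^i$ during a time $t_i/\alpha$. The resulting path lasts at least $T/\alpha$ and stays within $o(1)$ of $\bar x$. Along step $i$,

$$\dot v=-d_3^i,\qquad\dot w=d_1^i+d_2^i,\qquad\dot x_1=\alpha d_1^i .$$

By Lemma 2.2, both $E$ and $y_\alpha(x)$ vary by $o(1)$ along a step. In particular, $(v,w)$ stays bounded. The distances from $x$ to the bounds of the box tend to $a_j$ and $b_j$. Therefore, at every point of step $i$,

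$$d^i=\big(H_1'(v),H_2'(v),H_3'(w)\big)+o(1),\qquad E(z^i)=H(v,w)+o(1). \tag{16}$$

So the path solves (14) with an error $o(1)$ in the velocity, and $H$ stays within $o(1)$ of $[E',E'']$.

*Step 5. Conclusion.*

Let $P$ bound the periods of (14) for $e\in[E'/2,2E'']$. Starting at the beginning of the path, mark off $\lfloor T/(\alpha P)\rfloor$ consecutive pieces. Each piece lasts one period of the orbit of (14) through its initial point. By Gronwall's inequality, it stays within $o(1)$ of that orbit.

Let $e$ be the level of one of these orbits. The piece passes within $o(1)$ of the point $(0,w_0)$ with $w_0>0$ and $H_3(w_0)=e$. There, (5) and (16) give

$$\tfrac12\min\{w_0,c\}^2\le(1-\eta)e+o(1).$$

If $w_0\le c$, the left-hand side equals $e$, which is impossible for large $k$. Hence $w_0>c$, and

$$e-\frac{c^2}2\ge\eta e-o(1)\ge\frac{\eta c^2}2-o(1)>16 .$$

Formula (15) therefore applies to every piece, and the piece changes $x_1$ by $\alpha\,(I(e)+o(1))$. All these changes have the same sign. For large $k$, their sum has absolute value at least

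$$\frac{\iota\alpha}2\Big\lfloor\frac T{\alpha P}\Big\rfloor\ \longrightarrow\ \frac{\iota T}{2P}>0 .$$

This is impossible, because the whole path stays within $o(1)$ of $\bar x$. □

## 6 Conclusions

The statement about cluster points in [8] cannot be strengthened to convergence of the iterates, even for affine monotone maps. With infinitely many stages, the method may accumulate at every point of an arbitrary compact convex solution set. For an instance of this kind, changing the line search cannot restore convergence as long as steps follow the direction $y_\alpha(x)-x$, have size at most one, and pass the test (5) with a fixed $\eta$. With geometrically decreasing parameters, convergence already fails for a linear map on a three-dimensional box.

Theorem 5.1 concerns the sequence of all iterates. We have not determined whether the outer iterates alone can fail to converge for affine maps on polytopes. Nor do we know whether a slow sequence such as $\alpha_k=1/k$ guarantees convergence in that setting.
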